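# Online Classification in Any Order, in Nearly Linear Time and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear classification when $n$ instances are drawn from a well-conditioned distribution on $\mathbb R^d$, such as any isotropic log-concave one, and an adversary who sees them chooses their labels and their order. We derive a randomized second order algorithm, called PREP, that makes $(d+\mathrm{OPT})\,\mathrm{polylog}(n)$ mistakes. Here OPT is the number of mistakes of the best halfspace, not its hinge loss, and the bound is optimal up to logarithmic factors. PREP stores $O(d\log n)$ numbers and uses $O(d\log n)$ amortized operations per round. The guarantee extends to smoothed adversaries, with polylogarithmic dependence on the smoothness. In contrast, we prove that deterministic first order algorithms, and their low-rank second order extensions, make $\Omega(\sqrt{nd})$ mistakes on a reordered Gaussian sample, even without noise.

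## 1 Introduction

Second order online classifiers [5, 8] reduce their learning rate along the directions they have already seen. Orabona and Crammer [23] observed that a bad ordering of the data can exploit this, by freezing a weight at a wrong value. They designed NAROW to resist such orderings, and tested it on a Gaussian sample sorted in four ways. They also analyzed diagonal updates, because a full matrix is too expensive in high dimension. Their work raises a basic question. Can an algorithm with about the cost of the Perceptron make about as few mistakes as the best linear classifier, in every order of a random sample?

In random order much is known. A modified Perceptron makes $O(d\log n)$ mistakes on noiseless spherically symmetric data [11], and localization tolerates adversarial label noise under log-concave distributions [1]. Both analyses need the examples seen so far to be representative of the distribution.

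For a malicious order, each known approach gives something up. Weighted majority over a cover makes $O(\mathrm{OPT}+d\log n)$ mistakes, in exponential time. The hinge loss bound of the Perceptron gives about $\sqrt{n\,\mathrm{OPT}}+d^{1/3}n^{2/3}$ on Gaussian data. A cutting plane method [18], restarted when it becomes inconsistent, makes about $d(1+\mathrm{OPT})\log n$ mistakes and uses quadratic memory. For worst-case feasibility problems, nearly linear memory is known to force a polynomial dependence on the inverse margin [2], following [22].

The closest results concern smoothed online learning, which reduces to our setting. The optimal regret there is logarithmic in the smoothness [14], but the general oracle-efficient algorithms depend on it polynomially [3, 13]. Block and Simchowitz [4] obtained a logarithmic mistake bound for halfspaces with a cutting plane method, assuming noiseless labels. For corrupted labels they gave a Perceptron bound polynomial in the horizon. Other recent models of adversarial order reveal to the learner the instances [16], or a random part of the sequence [20], in advance. We reveal nothing.

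In this paper we answer the question positively, up to logarithmic factors. Our algorithm is the Probed REscaled Perceptron (PREP). To our knowledge its mistake bound was not known for any polynomial time algorithm, whatever its memory. Also, no algorithm with nearly linear memory was known to have a bound polylogarithmic in $n$, even for $\mathrm{OPT}=0$.

The algorithm rests on two observations. First, the mistakes of a Perceptron are on average almost orthogonal to the competitor, so they can be used as approximate linear equations. Second, an adversary who selects among $n$ random points can leave only $O(\log n)$ directions undetermined by these equations. We find those directions with a few secret random vectors, and lower the learning rate in all the others. Existing sketches [21] keep the directions in which the data are largest. PREP keeps those in which they are smallest.

We borrow three tools: the multi-rank rescaling of the Perceptron [9, 17], which descends from [12]; the worst-case analysis of the Widrow-Hoff rule [6]; and the randomized range finder [15].

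## 2 Online Classification of a Reordered Sample

An adversary holds a sample $X$ of $n\ge\max(d,3)$ points of $\mathbb R^d$, unknown to the learner. At round $t$ it presents a point $x_t\in X$ that it has not used before. The learner predicts $\hat y_t=\mathrm{sign}(w_t^\top x_t)$, and the adversary reveals any label $y_t\in\{-1,+1\}$. The adversary may stop at any time. It knows $X$ and the algorithm, and it sees each $w_t$, but it does not see the learner's random coins.

We denote by $M$ the number of mistakes, and define

$$L(u)=|\{t: y_tu^\top x_t\le0\}|,\qquad \mathrm{OPT}=\min_{\|u\|=1}L(u).$$

We write $\|\cdot\|$ for the Euclidean and operator norms, and $(a)_+=\max(a,0)$. The $j$-th largest singular value of a $d\times d$ matrix $A$ is $s_j(A)$, with $s_{d+1}(A)=0$. Memory is counted in real numbers and time in arithmetic operations.

For $K\ge1$, we call a distribution on $\mathbb R^d$ *$K$-regular* if

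- $\mathbb E\exp(|v^\top x|/K)\le2$ for every unit vector $v$, and
- for every $j$, its projection on every $j$-dimensional subspace has density at most $K^j$.

A centered Gaussian with covariance between $I/\kappa$ and $\kappa I$ is $O(\sqrt\kappa)$-regular. Every isotropic log-concave distribution is $O(1)$-regular. For these the first condition is the classical exponential tail bound. The second holds because projections remain isotropic and log-concave, and such a density on $\mathbb R^j$ is at most $O(1)^j$ by the slicing theorem [19]. Mixtures of $K$-regular distributions are $K$-regular.

## 3 General Algorithm and Analysis

We first analyze the algorithm under deterministic conditions on $X$. The proofs of the lemmas, and of the lower bound in Section 5, are in the Appendix.

The inputs are reals $R,H,\lambda\ge1$, an integer $1\le k\le d$, and $\gamma=2^{-J}$ for a positive integer $J$. We set

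$$\rho=4H\sqrt k,\qquad \epsilon=\frac1{16\lambda\rho^2},\qquad m=\left\lceil(400\lambda\rho)^2(R^2+\rho^2)\right\rceil,\qquad \beta=\frac\lambda m. \tag{1}$$

Note that $\beta R^2<1$. We say that $X$ is *spread* if the following conditions hold.

- **(S1)** All points have norm at most $R$, and $\sum_{x\in X}(|v^\top x|-H)_+^2\le H^2R^2$ whenever $\|v\|\le1$.
- **(S2)** For every sequence $x_1,\dots,x_m$ of distinct points of $X$, the matrix $\Pi=(I-\beta x_mx_m^\top)\cdots(I-\beta x_1x_1^\top)$ satisfies $s_{k+1}(\Pi)\le\gamma n^{-9}$.
- **(S3)** For every unit vector $v$, at most $m/2$ points satisfy $|v^\top x|\le\gamma$.

PREP is given in Fig. 1. It maintains a scale $r$ and a $d\times k$ matrix $V$, which represent the matrix of learning rates $\Sigma=VV^\top+r^2I$. Within an epoch it is a conservative instance of the framework of [23], with potential $\frac12w^\top\Sigma^{-1}w$. The *probes*, which are the columns of $Y$, do not affect any prediction until their epoch is over.

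```
 1: Input: R, H, λ, k, γ.  Define ρ, m, β by (1).
 2: Initialize: r = 1, V = 0
 3: for each epoch do
 4:    θ = 0, C = 0, Y = Ω, a fresh d×k standard Gaussian matrix
 5:    repeat
 6:       Receive x, predict sign(wᵀx) with w = (VVᵀ + r²I)θ, receive y
 7:       if the prediction is wrong then
 8:          ν = max(‖Vᵀx‖, ρr),  θ = θ + yx/ν
 9:          if ‖Vᵀx‖ > ρr then C = C + (Vᵀx)(Vᵀx)ᵀ/(mν²)   (long mistake)
10:          else Y = Y − βx(xᵀY)                           (short mistake)
11:    until the epoch has m long mistakes or m short mistakes
12:    if it has m long mistakes then V = √(1+1/(8k)) · V(I+C)^(−1/2)
13:    else if r > γ then V = orthonormal basis of range(Y),  r = r/2
14:    else r = 1, V = 0                                    (restart)
15: end for
```

Figure 1: The PREP algorithm.

The algorithm stores $O(dk)$ numbers. A correct round costs $O(d)$ operations and a mistake costs $O(dk)$. The end of an epoch costs $O(dk^2)$, which is amortized over at least $m\ge k$ mistakes. In line 12 a Cholesky factor can replace the square root, since this only multiplies $V$ on the right by an orthogonal matrix.

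We call a completed epoch *long* or *short* according to the kind of mistake that ended it. Fix a unit vector $u$. The state *covers* $u$ if

$$u=Va+rb\quad\text{for some }\|a\|\le1,\ \|b\|\le1. \tag{2}$$

An epoch is *clean* for $u$ if at most $\epsilon m/32$ of its mistakes have $y_tu^\top x_t\le0$. In the next three lemmas $X$ is spread. The first turns mistakes into approximate equations.

**Lemma 1.** *If an epoch is clean for $u$ and its state covers $u$, then its mistakes satisfy*

$$\sum_t\left(\frac{u^\top x_t}{\nu_t}\right)^2\le\epsilon m.$$

Long mistakes give information on the vector $a$ in (2), and are used to shrink $V$.

**Lemma 2.** *A long epoch that is clean for $u$ preserves the property of covering $u$. Moreover, for any labels, there are at most $8k\ln(1+R^2/\gamma^2)$ consecutive long epochs.*

Short mistakes are used to shrink $r$. Their product $\Pi$ almost fixes $u$, by Lemma 1, and it almost has rank $k$, by (S2). Hence $u$ is close to the range of $Y=\Pi\Omega$.

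**Lemma 3.** *With probability at least $1-1/n$ over the probes, the following holds for all short epochs and all unit vectors $u$. If the epoch is clean for $u$ and its state covers $u$, then $r>\gamma$ and the next state covers $u$.*

**Theorem 1.** *Let $X$ be spread, and define $E=(J+1)\left(1+8k\ln(1+R^2/\gamma^2)\right)$. Against any adversary, with probability at least $1-1/n$, PREP satisfies*

$$M\le2E\left(m+512\,\lambda\rho^2\,\mathrm{OPT}\right). \tag{3}$$

*Proof.* Assume the event of Lemma 3, and let $u$ attain OPT. Divide the run into cycles at the restarts. A cycle visits at most $J+1$ scales. By Lemma 2 it has at most $E$ epochs, and so at most $2mE$ mistakes.

The first state of each cycle covers $u$. If all the epochs of a cycle are clean for $u$, Lemmas 2 and 3 show that $u$ stays covered and line 14 is never reached. Therefore each completed cycle contains more than $\epsilon m/32$ rounds counted by $L(u)$. There are at most $1+32\,\mathrm{OPT}/(\epsilon m)$ cycles, which gives (3). □

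## 4 New Bounds for Random Samples

### 4.1 Malicious orderings

Let $X$ be an i.i.d. sample from a $K$-regular distribution. Let $R\ge\sqrt d$ bound all the norms with probability at least $1-1/n$. By a union bound over the coordinates, $R=4K\sqrt d\ln n$ always works. For the standard Gaussian we can take $R=\sqrt d+2\sqrt{\ln n}$. Set

$$H=10K\ln n,\qquad \lambda=1300K^2\ln n,\qquad k=\min(d,\lceil6\ln n\rceil),\qquad J=\lceil3\log_2n\rceil. \tag{4}$$

**Lemma 4.** *With the choice (4), if $m\le n$ then $X$ is spread with probability at least $1-4/n$.*

The reason that $k=O(\log n)$ suffices is a counting argument. A fixed sequence of $m$ random points fails to contract $(k+1)$-dimensional volumes with probability $e^{-\Omega(km)}$, while the adversary has only $n^m$ sequences to choose from.

**Theorem 2.** *Let $X$ be an i.i.d. sample of size $n$ from a $K$-regular distribution. Against any adversary choosing the labels and the order, with probability at least $1-5/n$, PREP with the parameters (4) satisfies*

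$$M=O\!\left(K^6(R^2+K^2\ln^3n)\ln^8n+K^4\,\mathrm{OPT}\,\ln^7n\right).$$

*In particular, $M\le(d+\mathrm{OPT})\,\mathrm{polylog}(n)$ for every isotropic log-concave distribution. The algorithm stores $O(d\log n)$ numbers, and uses $O(d)$ operations per round plus $O(d\log n)$ amortized operations per mistake.*

*Proof.* We have $\rho^2=O(K^2\ln^3n)$, so $\lambda\rho^2=O(K^4\ln^4n)$ and $m=O(K^6(R^2+K^2\ln^3n)\ln^5n)$. If $m>n$, the claim follows from $M\le n$. Otherwise $R^2\le n$, so $E=O(\ln^3n)$, and we combine Lemma 4 with Theorem 1. □

Upper bounds on $K$ and $n$ are enough to tune the algorithm, because the sample can be padded with points that are never presented.

### 4.2 Smoothed adversaries

An adversary is *$\sigma$-smooth* with respect to $\mu$ if it draws each $x_t$ from an adaptively chosen distribution $\mu_t$ with $d\mu_t/d\mu\le1/\sigma$. Its labels are arbitrary. We use the coupling idea of [14, 3].

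**Corollary 1.** *Let $\mu$ be $K$-regular and $n=\lceil8(T+d)/\sigma\rceil$. Over $T$ rounds against a $\sigma$-smooth adversary, the bounds of Theorem 2 hold with probability at least $1-5/n-e^{-T}$. For constant $K$ this gives $M\le(d+\mathrm{OPT})\,\mathrm{polylog}(Td/\sigma)$.*

*Proof.* Generate the instances by rejection sampling from an i.i.d. stream with law $\mu$, accepting a draw $x$ with probability $\sigma\,(d\mu_t/d\mu)(x)$. Given the past, each draw is accepted with probability $\sigma$. By the Chernoff bound, the first $n$ draws suffice except with probability $e^{-T}$. On that event the sequence is one that an adversary of Section 2 produces from these $n$ points. □

### 4.3 Tightness

For $N\le n$, every learner makes at least $\max(d,N)/2$ expected mistakes on some labeling with $\mathrm{OPT}\le N$. To see this, label the first $\max(d,N)$ instances at random. Label the rest by a halfspace consistent with the first $d$, which are almost surely linearly independent. So for constant $K$, Theorem 2 is optimal up to logarithmic factors.

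An efficient algorithm is also unlikely to achieve Corollary 1 with a constant factor on OPT. Daniely [10] proved the following, assuming that random XOR formulas are hard to refute. For every constant $\eta>0$, no polynomial time algorithm reaches error $1/4$ on all distributions over the Boolean cube on which some halfspace has error at most $\eta$.

Every halfspace on the cube has a representation with margin $2^{-\mathrm{poly}(d)}$. Adding smaller uniform noise to each coordinate preserves its error, and makes the distribution $2^{-\mathrm{poly}(d)}$-smooth with respect to the Gaussian. By online-to-batch conversion, a bound $O(\mathrm{OPT})+\mathrm{poly}(d,\log(T/\sigma))$, in time $\mathrm{poly}(d,\log(T/\sigma))$ per round, would contradict Daniely's theorem.

## 5 A Lower Bound for Existing Algorithms

We now show that the usual ways of saving memory cannot give such a result. Call a deterministic algorithm a *subspace learner* if it maintains subspaces

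$$W_0=\{0\},\qquad W_t\subseteq W_{t-1}+\mathrm{span}(x_t),\qquad \dim W_t\le d/2,$$

and its prediction depends on $x_t$ only through $\|x_t\|$ and the projection of $x_t$ on $W_{t-1}$. It may depend on the past in any way.

This class contains the Perceptron, the passive-aggressive algorithms [7] and the modified Perceptron [11], with any learning rates, momentum or averaging. It also contains second order algorithms whose matrix is a multiple of the identity plus a small Frequent Directions sketch [21].

**Theorem 3.** *There is a constant $c>0$ such that the following holds for all $n\ge d\ge4$. Let $X$ be a standard Gaussian sample, labeled without noise by a fixed unit vector $u$. For every subspace learner there is an ordering of $X$, fixed before the first round, on which $\mathbb E M\ge c\sqrt{nd}$.*

Thus reordering alone takes the algorithm of [11] from $O(d\log n)$ to $\Omega(\sqrt{nd})$ mistakes. PREP works in the span of $\theta$, $V$ and $Y$, which has dimension at most $2k+1$. For $d\ge4k+2$, it differs from a subspace learner only by the $k$ random vectors that it draws in each epoch.

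## 6 Conclusion

We showed that a well-conditioned random sample can be classified online, in any order and with any labels, with mistakes and time within logarithmic factors of the best possible, and in nearly linear memory. The second order information sufficient to resist a malicious ordering has only logarithmic rank.

The result is asymptotic: the constants and the powers of $\log n$ are large, and we have not run experiments. The bound is polynomial in the conditioning of the distribution, and it is uninformative when a constant fraction of the labels is flipped. Handling random noise of constant rate at the same cost remains open.

## A Appendix

*Proof of Lemma 1.* Sums run over the mistakes of the epoch, of which there are at most $2m$. Let $z_t=y_tx_t/\nu_t$ and $p_t=u^\top z_t$. At each mistake, $z_t^\top\Sigma\theta\le0$ before the update, and $z_t^\top\Sigma z_t\le1+R^2/\rho^2$. So the final $\theta$ satisfies $\theta^\top\Sigma\theta\le2m(1+R^2/\rho^2)$. Using (2) and then (1),

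$$\sum_tp_t=u^\top\theta\le\|V^\top\theta\|+r\|\theta\|\le\sqrt{2\theta^\top\Sigma\theta}\le\frac{2\sqrt{m(R^2+\rho^2)}}{\rho}\le\frac m{200\lambda\rho^2}=0.08\,\epsilon m.$$

Define $h_t=(|b^\top x_t|-H)_+/\rho$. From (S1), $H\le\rho$ and $\nu_t\ge\rho r$ we get

$$\sum_th_t^2\le R^2\le10^{-4}\epsilon m,\qquad \frac{r|b^\top x_t|}{\nu_t}\le\frac H\rho+h_t. \tag{5}$$

Since $|a^\top V^\top x_t|\le\nu_t$, it follows that $|p_t|\le2+h_t$.

Let $F\le\epsilon m/32$ be the number of negative $p_t$. Using $2h_t\le1+h_t^2$,

$$\sum_t|p_t|\le\sum_tp_t+2\sum_{t:\,p_t<0}(2+h_t)\le0.08\,\epsilon m+5F+\sum_th_t^2.$$

Moreover $p_t^2\le|p_t|(2+h_t)\le2|p_t|+(p_t^2+h_t^2)/2$, that is, $p_t^2\le4|p_t|+h_t^2$. Hence

$$\sum_tp_t^2\le0.32\,\epsilon m+20F+5\sum_th_t^2\le(0.32+0.625+0.0005)\,\epsilon m\le\epsilon m.\qquad\square$$

*Proof of Lemma 2.* For the $m$ long mistakes define the unit vectors $g_t=V^\top x_t/\nu_t$. Then $C=\frac1m\sum_tg_tg_t^\top$, so $0\preceq C\preceq I$. Let $\alpha=1+1/(8k)$.

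By (2) and (5), $|a^\top g_t|=|(u-rb)^\top x_t|/\nu_t\le|p_t|+H/\rho+h_t$. The triangle inequality, Lemma 1 and $\sqrt\epsilon\le H/(4\rho)$ give

$$\sqrt{a^\top Ca}\le1.01\sqrt\epsilon+\frac H\rho\le\frac{1.26}{4\sqrt k}\le\frac1{\sqrt{8k}}.$$

So $a'=(I+C)^{1/2}a/\sqrt\alpha$ has norm at most 1. The new matrix $V'$ satisfies $V'a'=Va$, so $u$ is still covered.

For the second claim, there are no long mistakes when $V=0$. Otherwise $V$ has rank $k$. Indeed $\Omega$ has rank $k$ almost surely, and lines 10 and 12 multiply by invertible matrices. Define

$$G=\frac{R^2}{\rho^2r^2}V^\top V,\qquad \Phi=\ln\det(I+G)\ge0.$$

When a scale begins, $V$ has orthonormal columns, so $\Phi\le k\ln(1+R^2/\gamma^2)$. It is enough to show that each long epoch decreases $\Phi$ by at least $1/8$.

Let $Q=I-(I+G)^{-1}=(I+G^{-1})^{-1}$. The matrix $V(V^\top V)^{-1}V^\top$ is an orthogonal projection, so for a long mistake

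$$g_t^\top G^{-1}g_t\le\frac{\rho^2r^2\|x_t\|^2}{R^2\nu_t^2}\le1.$$

By Cauchy-Schwarz, $g_t^\top Qg_t\ge1/(g_t^\top Q^{-1}g_t)\ge1/2$, and therefore $\mathrm{tr}(CQ)\ge1/2$.

The new matrix is $G'=\alpha(I+C)^{-1/2}G(I+C)^{-1/2}$, so $\det(I+G')\le\alpha^k\det(I+G+C)/\det(I+C)$. Also $\det(I+G+C)=\det(I+G)\det(I+C-C^{1/2}QC^{1/2})$. By concavity of $\ln\det$, and since $(I+C)^{-1}\succeq I/2$,

$$\Phi'-\Phi\le\frac18-\mathrm{tr}\left((I+C)^{-1}C^{1/2}QC^{1/2}\right)\le\frac18-\frac12\mathrm{tr}(CQ)\le-\frac18.\qquad\square$$

*Proof of Lemma 3.* Consider a short epoch. Number its short mistakes $x_1,\dots,x_m$, and let $\Pi$ be their product as in (S2), so that the final probes are $Y=\Pi\Omega$.

We first define an event that does not involve $u$. Nothing that the adversary sees during the epoch depends on $\Omega$. Hence, conditioned on the whole course of the epoch, $\Omega$ is still standard Gaussian. Let the columns of $Z$ be the top $k$ right singular vectors of $\Pi$. Then $Z^\top\Omega$ is a $k\times k$ standard Gaussian matrix.

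The norm of each row of its inverse is the reciprocal of the distance of one column from the span of the others. That distance is the absolute value of a standard normal, so it is below $1/(2n^3)$ with probability at most $1/(2n^3)$. Apply a union bound over the rows, and Markov's inequality to the squared Frobenius norm of $\Omega$. With probability at least $1-n^{-2}$ we obtain

$$\|(Z^\top\Omega)^{-1}\|\le2n^{3.5},\qquad\|\Omega\|\le\sqrt2\,n^2.$$

There are at most $n$ completed epochs, so these bounds hold in all short epochs with probability at least $1-1/n$.

On this event take any unit vector $u$, and let $c=(Z^\top\Omega)^{-1}Z^\top u$. The vector $u-\Omega c$ is orthogonal to the columns of $Z$, and its norm is at most $1+3n^{5.5}\le n^7$. By (S2),

$$\|\Pi u-Yc\|\le n^7s_{k+1}(\Pi)\le\gamma/4\le r/4. \tag{6}$$

Now suppose that the epoch is clean for $u$ and its state covers $u$. Short mistakes have $\nu_t=\rho r$, so Lemma 1 gives

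$$\sum_{t=1}^m(u^\top x_t)^2\le\rho^2r^2\epsilon m=\frac{r^2m}{16\lambda}. \tag{7}$$

More than $m/2$ of these points thus satisfy $|u^\top x_t|\le r$, and (S3) implies $r>\gamma$.

Let $u_0=u$, $u_t=(I-\beta x_tx_t^\top)u_{t-1}$ and $e_t=u_t-u$. Write $\xi=x_t^\top e_{t-1}$ and $q=x_t^\top u$. Then $e_t=e_{t-1}-\beta(\xi+q)x_t$, and $\beta\|x_t\|^2\le1$ gives

$$\|e_t\|^2-\|e_{t-1}\|^2\le-2\beta\xi(\xi+q)+\beta(\xi+q)^2=\beta(q^2-\xi^2).$$

Summing and using (7), we get $\|\Pi u-u\|\le r/4$. Together with (6), this puts $u$ within $r/2$ of the range of $Y$. So the new state $(V',r/2)$ covers $u$, with $a=V'^\top u$. □

*Proof of Lemma 4.* All norms are at most $R$ except with probability $1/n$. For each condition we exclude one further event of probability at most $1/n$. These probabilities are computed without conditioning on the norms.

*(S1).* Fix $j\le n$ distinct sample indices, an order for them, and a sign for each. Let $x_1,\dots,x_j$ be the signed points and $S_t=x_1+\dots+x_t$. Define $\xi_t=|S_{t-1}^\top x_t|/\|S_{t-1}\|$, with $\xi_t=0$ if $S_{t-1}=0$.

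By independence and regularity, $\mathbb E\exp(\sum_t\xi_t/K)\le2^j$. So $\sum_t\xi_t>5Kj\ln n=Hj/2$ with probability at most $2^jn^{-5j}$. There are at most $(2n)^j$ choices for each $j$, and $\sum_{j\ge1}(4/n^4)^j\le1/n$.

Outside this event, let $A=\max_{t\le j}\|S_t\|$. Expanding the squares gives $A^2\le AHj+jR^2$, and hence $A\le Hj+R\sqrt j$. Given $\|v\|\le1$, apply this to the $j$ points with the largest $|v^\top x|$, with the signs of $v^\top x$. It shows that the $j$-th largest value of $|v^\top x|$ is at most $H+R/\sqrt j$. Therefore

$$\sum_{x\in X}(|v^\top x|-H)_+^2\le R^2(1+\ln n)\le H^2R^2.$$

*(S2).* There is nothing to prove if $k=d$. Otherwise let $j=k+1$, so that $6\ln n\le j\le\min(d,m)$. Fix a sequence of $m$ distinct sample indices, with points $x_1,\dots,x_m$, and a set of $j$ coordinates. Let $B_0$ be the $d\times j$ matrix of those coordinate vectors, and $B_t=(I-\beta x_tx_t^\top)B_{t-1}$. Let $P_t$ project on a $j$-dimensional subspace that contains the range of $B_t$ and is determined by $x_1,\dots,x_t$.

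The density bound gives

$$\mathbb E\left[\exp(-24K^2\|P_{t-1}x_t\|^2)\,\middle|\,x_1,\dots,x_{t-1}\right]\le K^j\left(\frac\pi{24K^2}\right)^{j/2}\le e^{-j}.$$

By Markov's inequality, except with probability $e^{-jm/2}\le n^{-3m}$,

$$\sum_{t=1}^m\|P_{t-1}x_t\|^2\ge\frac{jm}{48K^2}. \tag{8}$$

There are at most $n^md^j\le n^{2m}$ choices of indices and coordinates. So (8) holds for all of them except with probability $1/n$.

When the norms are at most $R$, each $B_t$ has rank $j$, and the matrix determinant lemma gives

$$\frac{\det(B_t^\top B_t)}{\det(B_{t-1}^\top B_{t-1})}=1-(2\beta-\beta^2\|x_t\|^2)\|P_{t-1}x_t\|^2\le\exp(-\beta\|P_{t-1}x_t\|^2).$$

The numbers $\det(B_m^\top B_m)$, over all sets of coordinates, are the principal $j\times j$ minors of $\Pi^\top\Pi$. Their sum is the $j$-th elementary symmetric function of the eigenvalues, so it is at least $s_j(\Pi)^{2j}$. By (8) it is at most $d^j\exp(-\lambda j/(48K^2))$. Hence $s_j(\Pi)^2\le dn^{-27}\le n^{-26}$. Since $\gamma\ge n^{-4}$, condition (S2) follows.

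*(S3).* The assumption $m\le n$ implies $R\le\sqrt n$, $4K\le n$ and $n\ge36$. Also $n^{-3}/2\le\gamma\le n^{-3}$. Take a $(\gamma/R)$-net of the unit sphere, of size at most $(3R/\gamma)^d\le n^{4d}$.

For a fixed $v$ in the net, $\Pr(|v^\top x|\le2\gamma)\le4K\gamma$. So $5d$ or more sample points lie in this slab with probability at most $(4K\gamma n)^{5d}\le n^{-5d}$. Except with probability $n^{-d}$, this happens for no vector of the net. Then, for every unit vector $v$, fewer than $5d\le m/2$ points satisfy $|v^\top x|\le\gamma$. □

*Proof of Theorem 3.* Let $\delta=(d/n)^{1/4}\le1$. We scan the sample in the order in which it was drawn, and either present each point or postpone it to the end. The state of the learner depends only on points already scanned, so the next point $x$ is an independent standard Gaussian.

Let $W$ be the current subspace, and write $u=a+b$ with $a\in W$ and $b\perp W$. Suppose $\|b\|\ge1/2$. Decompose

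$$x=x_W+\xi\frac b{\|b\|}+x',$$

where $x_W\in W$ and $x'$ is orthogonal to $W$ and $b$. The three parts are independent, and $x'$ is standard Gaussian in dimension at least $d/4$. Consider the event

$$|a^\top x_W|<\delta/4,\qquad\delta/2\le|\xi|\le\delta,\qquad\|x'\|^2\ge d/8.$$

The three conditions have probabilities $\Omega(\delta)$, $\Omega(\delta)$ and $\Omega(1)$. On this event the label is $\mathrm{sign}(\xi)$. Negating $\xi$ preserves the event, the distribution and the prediction. So, with probability at least $c_0\delta^2$ for an absolute constant $c_0>0$, the event holds and the learner would err. We present $x$ exactly in this case.

Presenting $x$ decreases the squared distance from $u$ to the subspace by at most

$$\frac{(b^\top x)^2}{\xi^2+\|x'\|^2}\le\frac{8\delta^2}d.$$

This distance starts at 1. Hence $\|b\|\ge1/2$ as long as at most $3d/(32\delta^2)=\frac3{32}\sqrt{nd}$ points have been presented, and we stop the scan when this number is exceeded.

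It follows that $M$ stochastically dominates $\min(\frac3{32}\sqrt{nd},B)$, where $B$ is binomial with mean $c_0\delta^2n=c_0\sqrt{nd}$. By the Paley-Zygmund inequality, $B$ is at least half its mean with constant probability. This gives $\mathbb EM\ge c\sqrt{nd}$. Since the learner is deterministic, the whole ordering can be computed from $X$ in advance. □
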